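\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\def\I{\mathbb I}\def\R{\mathbb R}\def\E{\mathbb E}\def\eps{\varepsilon}
\def\SG{\mathcal S_G}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\title{\bf Approximating $G$-Wishart Normalizing Constants by Subgraph Counts
in Graphs of Any Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bayesian structure learning in Gaussian graphical models needs the ratio of the
$G$-Wishart normalizing constants of two graphs that differ by one edge. A widely
used approximation computes it from the number of triangles containing the edge,
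with an error that is not controlled on general graphs. We show that, on most
edges, any accuracy can be reached by counting a bounded number of further
subgraphs. Fix the shape parameter $\delta>2$, the identity scale matrix, and
$\eps>0$. For each $\Delta$ we construct a linear combination of subgraph counts
around the edge which, in every graph with $p$ nodes and degrees at most $\Delta$,
gives the ratio with relative error at most $\eps$ for all but $\eps p\Delta$
edges. The size of the formula and the cost of evaluating it by sampling are
bounded by a very large constant that depends on neither $p$ nor $\Delta$.
Exceptional edges cannot be avoided. Hubs are allowed if they carry a small share
of the edges. It follows that the log normalizing constant can be estimated to
within $\eps p\Delta$ from $p$, the number of edges, and a bounded number of queries
to the graph. After normalization, it converges along all graphon-convergent
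sequences and all locally convergent sequences of bounded degree.
\end{abstract}

\section{Introduction}

A Gaussian graphical model encodes conditional independence by zeros in the
precision matrix $K$. The conjugate prior for $K$, given the graph $G$, is the
$G$-Wishart distribution \citep{roverato}. A search over graphs under this prior
must compare the normalizing constant $I_G$ with the constant $I_{G^{-e}}$ of the
graph with one edge $e$ removed. For non-decomposable graphs this comparison is a
main computational obstacle.

\citet{mml} proposed to approximate $I_{G^{-e}}/I_G$ by a function of the number of
triangles that contain $e$. Their formula involves no matrix computation. It is
used in the package \textsf{BDgraph} and inside later samplers \citep{wwa}. They
bound its error when the paths between the endpoints of $e$ are disjoint. For other
graphs they rely on a normal approximation, a small-variance assumption and
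simulations. This leaves a basic question. Does a small amount of local information
about the graph determine the ratio at all?

There is reason for doubt. The integral $I_G$ runs over positive definite matrices,
and positive definiteness cannot be checked locally: a matrix on an expander can be
positive definite on every small neighbourhood and still have a negative
eigenvalue. Moreover, when degrees are large, a neighbourhood of bounded radius may
already be the whole graph.

We answer the question for typical edges, under no structural assumption other than
a condition on the degrees. Section \ref{sec:back} reviews existing methods and
defines \emph{counting formulas}. Section \ref{sec:ratio} expresses the ratio as a
density and removes the positivity constraint. Sections \ref{sec:deg} and
\ref{sec:hub} contain the two main results, and Section \ref{sec:large} applies them
to $\log I_G$. Complete proofs are in the Supplementary Materials.

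Theorem \ref{thm:main} concerns graphs with $p$ nodes and degrees at most $\Delta$,
with a fixed shape parameter and the identity scale matrix. It gives a counting
formula with relative error at most $\eps$ on all but $\eps p\Delta$ edges, whose
size is bounded independently of $p$ and $\Delta$. Lattices, expanders, hypercubes
and dense graphs are all covered by the same statement. The central step shows that
the positivity constraint can be replaced by a smooth penalty whose strength does
not depend on the graph.

Theorem \ref{thm:hub} holds for every graph. It says that deleting a small fraction
of the edges hardly changes the ratio on most of the others. This extends the first
result to graphs whose hubs carry a small share of the edges, such as sparse random
and scale-free graphs.

\section{The normalizing constant in structure learning}\label{sec:back}

Let $G=(V,E)$ be a simple graph with $p$ nodes, and let $d_u$ be the degree of $u$.
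Let $\SG$ be the space of symmetric matrices that vanish outside the diagonal and
the edges, and $P_G$ its cone of positive definite matrices. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm.
The matrix $Y^\circ$ keeps the entries of $Y$ on the edges and is zero elsewhere.

Throughout, $\delta>2$ is fixed and $\beta=(\delta-2)/2$. The letters $c,C$ denote
positive constants that depend only on $\delta$, unless stated otherwise. The
$G$-Wishart distribution $W_G(\delta,\I_p)$ has density
\[
\frac1{I_G}\,|K|^{\beta}\exp\{-\tfrac12\tr K\}\,\mathbf 1_{P_G}(K)
\]
with respect to Lebesgue measure on the free entries. The posterior odds of $G$
against $G^{-e}$ contain the factor
\[
r_e=r_e(G)=I_{G^{-e}}/I_G,\qquad e\in E .
\]

\subsection{Existing methods}

\noindent\textbf{Exact formulas:} \citet{uhler} give an expression for $I_G$ on every
graph, and \citet{wong} reduce it to low-dimensional integrals for further classes of
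graphs. These have not led to a workable method in general; see \citet{gehrmann}.

\medskip\noindent\textbf{Simulation:} The constant can be estimated by Monte Carlo
\citep{atay,bhadra} or cancelled by an exchange step \citep{wangli,wwa}. The
integrand is log-concave, so general polynomial-time algorithms also apply
\citep{lv}. All these methods simulate $p\times p$ matrices.

\medskip\noindent\textbf{Triangle count:} If the endpoints of $e$ have $d$ common
neighbours, \citet{mml} use
\begin{equation}\label{eq:mml}
r_e\approx\frac1{2\sqrt\pi}\,
\frac{\Gamma(\frac{\delta+d}2)}{\Gamma(\frac{\delta+d+1}2)} .
\end{equation}
This is the closest earlier work, and the idea of computing $r_e$ by counting is
theirs.

\subsection{Proposed method}

Suppose that all degrees of $G$ are at most an integer $\Delta\ge1$. A \emph{pattern}
is a connected simple graph $F$ with an ordered root edge. Let $|F|$ be its number
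of nodes. For $e=uv$, let $\hom_e(F,G)$ count the maps from the nodes of $F$ to $V$
that send edges to edges and the root to $(u,v)$. Put
\[
t_e(F,G)=\hom_e(F,G)/\Delta^{|F|-2}\in[0,1].
\]
For the triangle this equals $d/\Delta$. A \emph{counting formula of order $k$} is a
sum
\begin{equation}\label{eq:formula}
h_e(G)=\sum_{|F|\le k}c_F\,t_e(F,G),\qquad |c_F|\le k,
\end{equation}
over isomorphism types of patterns, with $c_F$ unchanged when the root is reversed.
Gluing two patterns along their roots multiplies their values $t_e$. Hence a
polynomial in a counting formula is again a counting formula. We approximate $r_e$
by $h_e(G)/\sqrt\Delta$.

\section{The ratio as a density}\label{sec:ratio}

The $G$-Wishart density is log-concave. It is also invariant under the \emph{sign
changes} $K\mapsto gKg$, where $g$ is diagonal with entries $\pm1$. Therefore each
$K_e$ has an even log-concave density $f_e$. Setting $K_e=0$ in the integral gives
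\begin{equation}\label{eq:sd}
r_e=f_e(0).
\end{equation}
Let $\Lambda_a(t)=a^{-1}(1-|t|/a)_+$, which is Lipschitz with constant $a^{-2}$.

\begin{lemma}\label{lem:one}
If $x$ has an even log-concave density $f$ and variance $\sigma^2$, then
\[
12^{-1/2}\le\sigma f(0)\le2^{-1/2},\qquad 0\le f(0)-\E\Lambda_a(x)\le af(0)^2 .
\]
If $\tilde x$ has an even log-concave density $\tilde f$ and
$\E(x-\tilde x)^2\le\eps^2\sigma^2$ with $\eps\le\frac12$, then
$|\tilde f(0)/f(0)-1|\le C\eps^{1/3}$.
\end{lemma}

\begin{proof}
The first bounds are those of \citet{hensley}. The hazard rate of $f$ is increasing,
so $f(0)\ge f(t)\ge2f(0)P(x>t)\ge f(0)-2tf(0)^2$ for $t\ge0$. Integrate against
$\Lambda_a$. For the last claim take $a=\eps^{1/3}\sigma$.
\end{proof}

For $e=uv$ put $\sigma_e^2=\E K_e^2$ and $s_e=\delta+\min(d_u,d_v)$.

\begin{lemma}\label{lem:gauss}
We have $\delta+1\le\sigma_e^2\le s_e$. Moreover $\sqrt{2\pi}\,\sigma_er_e\to1$ as
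$\sigma_e\to\infty$, uniformly over graphs and edges.
\end{lemma}

\begin{proposition}\label{prop:order}
In every graph and for every $t>0$, at most $Ct|E|$ edges satisfy
$\sigma_e^2\le ts_e$.
\end{proposition}

These are proved in Sections \ref{app:gauss} and \ref{app:hub}. Thus $r_e$ has the
order $s_e^{-1/2}$ on most edges. If degrees are at most $\Delta$, then at most
$\sqrt t\,p\Delta$ edges have an endpoint of degree at most $\sqrt t\Delta$. So
\begin{equation}\label{eq:tail}
\#\{e:\sigma_e^2\le t\Delta\}\le C\sqrt t\,p\Delta .
\end{equation}

\begin{remark}\label{rem:fail}
In a $\Delta$-regular graph, at least half of the edges have $r_e\le C/\sqrt\Delta$.
If the graph has no triangles, \eqref{eq:mml} overestimates these ratios by a factor
of at least $c\sqrt\Delta$.
\end{remark}

\subsection{Reformulation without the positivity constraint}

Let degrees be at most $\Delta$, and let $\kappa,\eta\in(0,1)$ and $L\ge2$. Put
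\[
\varphi(\lambda)=\frac\lambda2-\frac\beta\Delta\log\lambda
+\eta(\lambda^2+\lambda^{-3}),\qquad\lambda>0 .
\]
Let $\varphi_L$ equal $\varphi$ on $[1/L,\infty)$, and equal the second-order Taylor
polynomial of $\varphi$ at $1/L$ on $(-\infty,1/L)$. Let $\nu_L$ be the law on
\emph{all} of $\SG$ with density proportional to $\exp\{-\Delta U_L\}$, where
\[
U_L(A)=\tr\varphi_L(A)+\kappa\|A^\circ\|^2 .
\]

\begin{proposition}\label{prop:soft}
For every $\eps>0$ there are $\kappa,\eta,L$, depending only on $\delta$ and $\eps$,
with the following property. For every $\Delta$ and every graph with degrees at most
$\Delta$, one can couple $K\sim W_G(\delta,\I_p)$ and $A'\sim\nu_L$ so that
\[
\E\,\|(K/\Delta-A')^\circ\|^2\le\eps p .
\]
\end{proposition}

The proof, in Section \ref{app:soft}, is the core of the paper. The danger is that a
vanishing fraction of the eigenvalues, all very close to zero, could exert a
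non-negligible force on every entry. The term $\lambda^{-3}$ rules this out. It makes
the inverse square of the matrix close to a low-degree polynomial in independent
Gaussian variables. Sign symmetry then bounds the fourth moment of the eigenvalues
of that polynomial.

Several ideas are borrowed. Inverse barriers for eigenvalues were used by
\citet{bss}. Our fourth-moment bound is modelled on the inequality of
\citet{haagerup} for free groups, and we use a transport estimate of the kind proved
by \citet{kolesnikov}.

\section{The ratio for graphs with a degree bound}\label{sec:deg}

\begin{theorem}\label{thm:main}
For every $\delta>2$ and $\eps>0$ there is an integer $k$, and for every $\Delta\ge1$
there is a counting formula $h$ of order $k$, with the following property. In every
graph $G$ with $p$ nodes and degrees at most $\Delta$,
\[
1-\eps\ \le\ \frac{h_e(G)/\sqrt\Delta}{I_{G^{-e}}/I_G}\ \le\ 1+\eps
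\]
for all but at most $\eps p\Delta$ edges $e$. For $\Delta\ge k$, the coefficients $c_F$
do not depend on $\Delta$, and they vanish unless $F$ is planar.
\end{theorem}

\noindent\textbf{Proof.} See Section \ref{app:main}. A bounded number of Langevin steps
approximately samples $\nu_L$. Each step is close to a polynomial in Gaussian matrices
supported on $G$, and expectations of such polynomials are subgraph counts. Langevin
dynamics was used to obtain limits of convex matrix models by \citet{gs}.

\begin{remark}[Cost]\label{rem:cost}
Each $t_e(F,G)$ is the success probability of a short experiment. Follow a spanning
tree of $F$ from the root edge. Map each new node to the $i$th neighbour of the image
of its parent, with $i$ uniform on $\{1,\dots,\Delta\}$, and fail if there is no such
neighbour. Then test the remaining edges. Since $\sqrt\Delta\,r_e\ge c$, a
non-exceptional ratio can be estimated to relative error $2\eps$, with probability
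$1-\eps$, from a number of neighbour and adjacency queries that depends only on
$\delta$ and $\eps$.
\end{remark}

\begin{remark}[Exceptional edges are necessary]\label{rem:exc}
Fix a large $\Delta$ and any $k$. An edge of a $\Delta$-regular graph of large girth
has the same counts of order $k$ as the central edge of a deep finite tree with inner
degrees $\Delta$. On the tree, \eqref{eq:mml} is exact, so $r_e\ge c$. On the regular
graph some edge has $r_e\le C/\sqrt\Delta$, by Remark \ref{rem:fail}. No counting
formula is accurate on both. In a $\Delta$-regular edge-transitive graph, however,
there are no exceptions once $\eps<\frac12$. For example, $r_e$ converges on the
tori $(\mathbb Z/n\mathbb Z)^m$ as $n\to\infty$, for every $m$.
\end{remark}

\section{The ratio for graphs with hubs}\label{sec:hub}

Theorem \ref{thm:main} is informative when $\Delta$ is comparable to the mean degree
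$\bar d=2|E|/p$. The next result allows us to discard nodes of much larger degree.
Write $G\setminus B$ for $G$ with the edges in $B$ deleted.

\begin{theorem}\label{thm:hub}
For every $\delta>2$ and $\eps>0$ there is $\theta>0$ such that, for every graph $G$
and every $B\subset E$ with $|B|\le\theta|E|$,
\[
|r_e(G\setminus B)/r_e(G)-1|\le\eps
\]
for all but at most $\eps|E|$ edges $e\in E\setminus B$.
\end{theorem}

\noindent\textbf{Proof.} See Section \ref{app:hub}. The deletion has a small cost in
relative entropy, and a weak Gaussian penalty turns this into a small transport cost.

\medskip
Say that a family of graphs has \emph{uniformly integrable degrees} if
$|E|^{-1}\sum_ud_u\mathbf 1\{d_u>b\bar d\}\to0$ as $b\to\infty$, uniformly over the
family. This holds for any sequence whose degree distribution converges together
with its mean, the limiting mean being positive. Sparse Erd\H os--R\'enyi and
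Barab\'asi--Albert graphs, as simulated by \citet{mml}, are of this kind.

\begin{corollary}\label{cor:ui}
For every family with uniformly integrable degrees and every $\eps>0$ there are $b$
and $k$ such that the following holds. Let $G$ be in the family, let
$\Delta=\lfloor b\bar d\rfloor$, and let $B$ be the set of edges at nodes of degree
above $\Delta$. For a counting formula $h$ of order $k$, which depends on $G$ only
through $\Delta$, the value $h_e(G\setminus B)/\sqrt\Delta$ gives $r_e(G)$ with
relative error at most $\eps$ for all but $\eps|E|$ edges.
\end{corollary}

\begin{proof}
Assume $\eps<1$. Take $\theta\le\eps/3$ from Theorem \ref{thm:hub} for accuracy
$\eps/3$, and choose $b\ge1$ so that $|B|\le\theta|E|$. Since $p\Delta\le2b|E|$, it
remains to apply Theorem \ref{thm:main} to $G\setminus B$ with accuracy $\eps/(6b)$.
\end{proof}

\section{The constant for high-dimensional graphs}\label{sec:large}

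For a graph with degrees at most $\Delta$ and a connected graph $F$, define
\[
\Psi(G)=\log I_G-p\log\{2^{\delta/2}\Gamma(\delta/2)\}-\frac{|E|}2\log\Delta,
\qquad t(F,G)=\frac{\hom(F,G)}{p\,\Delta^{|F|-1}},
\]
where $\hom$ counts all homomorphisms. This normalization of the counts is that of
\citet{frenkel}.

\begin{corollary}\label{cor:free}
For every $\delta>2$ and $\eps>0$ there is $k$, and for every $\Delta$ there are
coefficients $|a_F|\le k$, such that every graph with degrees at most $\Delta$
satisfies
\[
\Big|\frac{\Psi(G)}{p\Delta}-\sum_{|F|\le k}a_F\,t(F,G)\Big|\le\eps .
\]
For $\Delta\ge k$ the coefficients do not depend on $\Delta$. In particular, let $G_n$
have $p_n$ nodes and degrees at most $\Delta_n$, where $\Delta_n$ is constant or tends
to infinity. If $t(F,G_n)$ converges for every connected $F$, then
$\Psi(G_n)/(p_n\Delta_n)$ converges.
\end{corollary}

The proof is in Section \ref{app:free}. For constant $\Delta_n$ the hypothesis is
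Benjamini--Schramm convergence, and for $\Delta_n=p_n\to\infty$ it is convergence to a
graphon \citep{lovasz}. As in Remark \ref{rem:cost}, $\Psi(G)/(p\Delta)$ can be
estimated from a bounded number of queries.

For dense graphs the coefficients need not be known. Take $\Delta$ equal to the number
of nodes. A uniformly random induced subgraph of large fixed size has, with high
probability, nearly the same values $t(F,\cdot)$ as $G$. It therefore has nearly the
same normalized $\Psi$, which can be computed by Monte Carlo at a cost independent
of $p$.

\section{Conclusion}

We have shown that a bounded number of subgraph counts determines the $G$-Wishart
ratio on most edges, to any given accuracy. This holds at every density, provided
that hubs carry a small share of the edges.

The results have four limitations. The order $k$ produced by the proof is far too
large for direct use. The scale matrix must be the identity, or diagonal after
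rescaling, because the proofs use sign symmetry. Graphs in which a fixed share of the
edges meet nodes of degree far above the mean are not covered. Finally, a given edge,
including one proposed for addition, may be exceptional.

A search can avoid the last difficulty by replacing $\log I_G$ with the expression in
Corollary \ref{cor:free}. If the graph prior is supported on graphs with degrees at
most $\Delta$, this changes each log posterior probability by at most
$2\eps p\Delta$.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
\appendix

\section{Results used from the literature}

We write $\mathcal W$ for the quadratic Wasserstein distance and $\KL$ for relative
entropy. Marginals of log-concave densities are log-concave. If $e^{-\Phi}$ is a
density on an open convex set and $\nabla^2\Phi\succ0$, then
$\Var f\le\E\langle(\nabla^2\Phi)^{-1}\nabla f,\nabla f\rangle$ \citep{bl}.

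A law $\mu=e^{-\Phi}$ on $\R^n$ is \emph{$m$-strongly log-concave} if $\Phi-m|x|^2/2$
is convex, with the value $+\infty$ allowed. Such a law has the following properties.

\begin{enumerate}
\item[(a)] $\mathcal W(\mu',\mu)^2\le2\KL(\mu'\|\mu)/m$ for every $\mu'$ \citep{ov}.
Also $\E e^{\langle y,x-\E x\rangle}\le e^{|y|^2/(2m)}$.

\item[(b)] $\Var f\le(\|\mathrm{Cov}\,\mu\|_{\rm op}/m)^{1/2}\,\E|\nabla f|^2$
\citep{klartag}.

\item[(c)] The optimal transport map $T$ from the standard Gaussian law to $\mu$ is
unique, is the gradient of a convex function, and is $m^{-1/2}$-Lipschitz
\citep{caffarelli}. It satisfies the change of variables equation almost everywhere
\citep{mccann}.

\item[(d)] Suppose that $\Phi$ is finite and that $\mu'=\rho\mu$ has a finite second
moment, with $\rho\in C^1$ and $\nabla\log\rho\in L^2(\mu')$. For the optimal coupling
of $x'\sim\mu'$ and $x\sim\mu$,
\[
\tfrac m2\,\E|x'-x|^2\le\E\langle\nabla\log\rho(x'),x'-x\rangle
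\]
\citep[Section 10.1.1 and Theorem 10.4.9]{ags}.

\item[(e)] Suppose that $\nabla\Phi$ is $M$-Lipschitz and $h\le2/(m+M)$. Let
$x_{j+1}=x_j-h\nabla\Phi(x_j)+\sqrt{2h}\,\xi_j$, with $x_0=0$ and independent standard
Gaussian $\xi_j$. The distance $\mathcal W$ from the law of $x_J$ to $\mu$ is at most
\[
(1-mh)^J\big(|\nabla\Phi(0)|/m+\sqrt{n/m}\big)+1.65\,(M/m)\sqrt{hn}
\]
\citep[Theorem 1 and Equation 7]{dk}.
\end{enumerate}

We use two further inequalities.

\begin{enumerate}
\item[(f)] A vector $P$ of polynomials of degree at most $q$ in Gaussian variables
satisfies $\E|P|^4\le9^q(\E|P|^2)^2$ \citep[Chapter 5]{janson}.

\item[(g)] If $X\succeq0$ has unit diagonal, then
$|\langle X,Z\rangle|\le2\max_{y,y'\in\{\pm1\}^p}y^\top Zy'$. This is Grothendieck's
inequality; see \citet{alonnaor}.
\end{enumerate}

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

We begin with a lemma that is used several times.

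\begin{lemma}\label{lem:tilt}
Let $E'\subset E$, let $w_e\ge s_e$, and put $x=(K_e/\sqrt{w_e})_{e\in E'}$. For
$\kappa\ge0$, multiply the $G$-Wishart density by $\exp\{-\kappa|x|^2/2\}$ and
renormalize. Let $\mu_\kappa$ be the resulting law of $x$.
\begin{enumerate}
\item[(i)] Under the tilted law, $K_{uu}$ is stochastically at most
$\chi^2_{\delta+d_u}$, and $\E K_e^2\le s_e$ for all $e\in E$.
\item[(ii)] $\mathcal W(\mu_0,\mu_\kappa)^2\le36\sqrt\kappa\,|E'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on $K_{V\setminus u}$ and call its inverse $\Sigma$. Let $N$ be the set of
neighbours of $u$, and write $y=(K_{uv})_{v\in N}$ and $K_{uu}=s+y^\top\Sigma_Ny$. The
conditional density factorizes. It makes $s\sim\chi^2_\delta$ independent of $y$, and
$y$ centred Gaussian with covariance $\preceq(\Sigma_N)^{-1}\preceq K_N$. This gives
the bound on $K_{uu}$. It also gives $\E K_{uv}^2\le\E K_{vv}\le\delta+d_v$, and $u,v$
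may be exchanged.

(ii) The law $\mu_\kappa$ is $\kappa$-strongly log-concave. By sign symmetry its
coordinates are centred and uncorrelated, and by (i) their variances are at most
one. So (b) gives $\Var(|x|^2/2)\le\kappa^{-1/2}|E'|$ under $\mu_\kappa$. This variance
is the second derivative in $\kappa$ of the log normalizer. Taylor's formula yields
$\KL(\mu_{2\kappa}\|\mu_\kappa)\le\frac12\kappa^{3/2}|E'|$, and (a) gives
$\mathcal W(\mu_{2\kappa},\mu_\kappa)\le\kappa^{1/4}|E'|^{1/2}$. Sum this bound over
$\kappa/2,\kappa/4,\dots$.
\end{proof}

The bound $\sigma_e^2\le s_e$ in Lemma \ref{lem:gauss} is part (i). For the rest we use
a version of the bilinear representation of \citet{mml}.

Let $e=uv$, $V'=V\setminus\{u,v\}$ and $\Sigma=(K_{V'})^{-1}$. Let $y_u,y_v\in\R^{V'}$
be the columns of $K$ at $u,v$, and let $N_u,N_v\subset V'$ be the neighbourhoods.
Replace the block of $K$ on $\{u,v\}$ by its Schur complement $S$. Then
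\[
K_e=S_{uv}+y_u^\top\Sigma y_v ,
\]
and $S$ is Wishart with $\delta+1$ degrees of freedom, independent of the other
variables. Given $K_{V'}$, the vectors $\Sigma^{1/2}y_u$ and $\Sigma^{1/2}y_v$ are
independent centred Gaussians. Their covariances are the orthogonal projections
$P_u=\Sigma^{1/2}(\Sigma_{N_u})^{-1}\Sigma^{1/2}$ and $P_v$, where the middle factor is
padded with zeros. If $\rho_i\in[0,1]$ are the singular values of $P_uP_v$, then
\begin{equation}\label{eq:cf}
\E\big(\exp\{\mathrm itK_e\}\mid K_{V'}\big)
=(1+t^2)^{-(\delta+1)/2}\prod_i(1+\rho_i^2t^2)^{-1/2}.
\end{equation}
So $\sigma_e^2=\delta+1+\E D$, where $D=\sum_i\rho_i^2=\tr(P_uP_v)$.

The density of $K_{V'}$ is proportional to
\[
|K_{V'}|^\beta\exp\{-\tfrac12\tr K_{V'}\}\,|\Sigma_{N_u}|^{-1/2}|\Sigma_{N_v}|^{-1/2}.
\]
The last two factors are log-concave, because $(\Sigma_N)^{-1}$ is a Schur complement
and hence concave in $K_{V'}$. So the Hessian of minus the log density, in a
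direction $H$, is at least $\beta\|H'\|^2$ with $H'=\Sigma^{1/2}H\Sigma^{1/2}$.
Differentiation gives
\[
\partial_HD=-\tr\big[H'\{P_uP_v(\I-P_u)+P_vP_u(\I-P_v)\}\big],
\qquad|\partial_HD|\le2\sqrt D\,\|H'\| .
\]
The Brascamp--Lieb inequality now yields $\Var D\le4\,\E D/\beta$.

Along any sequence with $\sigma_e\to\infty$ we thus have
$(\delta+1+D)/\sigma_e^2\to1$ in probability. By \eqref{eq:cf}, $K_e/\sigma_e$ converges
in law to $N(0,1)$. By the first part of Lemma \ref{lem:one}, its density at zero
converges too. \qed

\section{Proofs of Proposition \ref{prop:order} and Theorem \ref{thm:hub}}
\label{app:hub}

Let $B\subset E$ be nonempty. For $z\in\R^B$, let $Z$ be the symmetric matrix with
entries $z_e\sqrt{s_e}$ on $B$ and zeros elsewhere. Put
\[
\tau(z)=\min\{\tr\Theta:\Theta\text{ diagonal},\ \Theta+Z\succeq0\}.
\]
We claim that
\begin{equation}\label{eq:vol}
\int_{\R^B}\exp\{-\tau(z)/2\}\,dz\ge(c|B|/|E|)^{|B|/2}.
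\end{equation}

By semidefinite duality, $\tau(z)$ is the maximum of $-\langle X,Z\rangle$ over
$X\succeq0$ with unit diagonal. Bound it by (g), and let $z$ be uniform on
$[-1,1]^B$. Let $B_j$ be the set of edges of $B$ with $2^j\le\min(d_u,d_v)<2^{j+1}$.
Their endpoints lie in $V_j=\{u:d_u\ge2^j\}$. The contribution of $B_j$ is a maximum
of $4^{|V_j|}$ sub-Gaussian variables with variance parameter at most $C2^j|B_j|$.
Since $\sum_j2^j|V_j|\le4|E|$,
\[
\E\tau(z)\le C\sum_j(2^j|V_j||B_j|)^{1/2}\le C(|E||B|)^{1/2}.
\]
The function $\tau$ is positively homogeneous. Restrict the integral to $[-a,a]^B$ with
$a=(|B|/|E|)^{1/2}$, and apply Jensen's inequality. This proves \eqref{eq:vol}.

Now use Lemma \ref{lem:tilt} with $E'=E\setminus B$ and $w_e=s_e$. Let $f(x,z)$ be the
joint density of $x$ and $z=(K_e/\sqrt{s_e})_{e\in B}$ under the tilted law, and let
$f_B$ be the density of $z$. Adding $\Theta+Z\succeq0$ to a positive definite matrix
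does not decrease its determinant, and raises its trace by $\tr\Theta$. Integrating
over the diagonal gives
\begin{equation}\label{eq:shift}
f(x,z)\ge\exp\{-\tau(z)/2\}\,f(x,0).
\end{equation}
The density $f_B$ is log-concave and sign invariant, and every orbit of the sign
changes has mean zero. So $f_B$ is largest at zero. The Gaussian bound on entropy
then gives
\begin{equation}\label{eq:ent}
f_B(0)\ge\prod_{e\in B}(C\,\E z_e^2)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:order}]
Take $\kappa=0$ and $B=\{e:\sigma_e^2\le ts_e\}$. Integrate \eqref{eq:shift} in both
variables, and use \eqref{eq:vol} and \eqref{eq:ent}. This gives
$1\ge(Ct)^{-|B|/2}(c|B|/|E|)^{|B|/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hub}]
Under the tilted law for $G\setminus B$, the density of $x$ is $f(x,0)/f_B(0)$. Under
the tilted law for $G$ it is $\int f(x,z)\,dz$. By \eqref{eq:vol}--\eqref{eq:ent} and
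$\E z_e^2\le1$, the first density is at most $(C|E|/|B|)^{|B|/2}$ times the second. So
their relative entropy is at most $\theta\log(C/\theta)|E|$.

Apply (a), and then Lemma \ref{lem:tilt}(ii) to both graphs with the same weights. The
squared distance $\mathcal W^2$ between the two untilted laws of $x$ is at most
\[
C\{\sqrt\kappa+\kappa^{-1}\theta\log(C/\theta)\}\,|E| .
\]
With $\kappa=\sqrt\theta$ this is $\zeta|E|$, where $\zeta\to0$ as $\theta\to0$. Discard
the edges where the mean squared difference in the optimal coupling exceeds
$\zeta^{1/2}$, and those with $\sigma_e^2\le\zeta^{1/4}s_e$. By Proposition
\ref{prop:order} there are at most $C\zeta^{1/4}|E|$ of them. On the others, Lemma
\ref{lem:one} and \eqref{eq:sd} give a relative error of at most $C\zeta^{1/24}$.
\end{proof}

\section{Proof of Proposition \ref{prop:soft}}\label{app:soft}

Let $\nu$ be the law on $P_G$ with density proportional to $\exp\{-\Delta U\}$, where
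\[
U(A)=\tr\varphi(A)+\kappa\|A^\circ\|^2 .
\]
Both $\nu$ and $\nu_L$ are sign invariant and $2\eta\Delta$-strongly log-concave. We first
compare the $G$-Wishart law with $\nu$, and then $\nu$ with $\nu_L$.

\subsection{Adding a steep barrier}

Let $A=K/\Delta$, and let $\nu_0$ be its law tilted by
$\exp\{-\kappa\Delta\|A^\circ\|^2\}$. This is the tilt of Lemma \ref{lem:tilt} with
$w_e=(\delta+1)\Delta$ and $\kappa$ multiplied by a constant. So the tilt moves the law
of $A^\circ$ by at most $C\sqrt\kappa\,p$ in $\mathcal W^2$, and
$\E_{\nu_0}\tr A^2\le Cp$.

Put $\Xi(A)=\eta\Delta\tr(A^2+A^{-3})\ge0$, so that $\nu\propto e^{-\Xi}\nu_0$. For
$t\in(0,1)$, the density of $\nu_0$ at $A+t\I$ is at least $e^{-tp\Delta/2}$ times its
density at $A$. Together with Jensen's inequality this gives
\[
\KL(\nu\|\nu_0)\le-\log\E_{\nu_0}e^{-\Xi(A)}
\le\tfrac12tp\Delta+\E_{\nu_0}\Xi(A+t\I)\le Cp\Delta\,(t+\eta t^{-3}).
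\]
Take $t=\eta^{1/4}$ and $\eta=\kappa^6$. Under $\nu_0$ the law of $A^\circ$ is
$2\kappa\Delta$-strongly log-concave, and relative entropy decreases on passing to
marginals. By (a) and the triangle inequality,
\begin{equation}\label{eq:first}
\mathcal W\big(\text{law of }K^\circ/\Delta,\
\text{law of }A^\circ\text{ under }\nu\big)^2\le C\sqrt\kappa\,p .
\end{equation}

Fix $\kappa$ so that the right side is at most $\eps p/4$. In the rest of Section
\ref{app:soft}, $C$ may depend on $\delta$ and $\kappa$, but not on $G$, $\Delta$ or $L$.
We take $A\sim\nu$ and write
\[
R=A^{-1},\qquad Y=R^2,\qquad X=R^4 .
\]

\subsection{Moments of the diagonal of $X$}

\begin{lemma}\label{lem:ward}
$\E X_{uu}^3\le C$ for every node $u$.
\end{lemma}

\begin{proof}
Put $a=A_{uu}$ and $x=X_{uu}$, and write $|\cdot|_3$ for the $L^3(\nu)$ norm. The density
decays faster than any power at the boundary and at infinity. So all moments below
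are finite, and integration by parts has no boundary terms. By Jensen's inequality,
$(R^j)_{uu}\le x^{j/4}$ for $1\le j\le4$.

We have $\partial_aU\le\frac12+2\eta a-3\eta x$ and
$|\partial_ax|=\sum_{j=1}^4(R^j)_{uu}(R^{5-j})_{uu}\le4x^{5/4}$. The identity
$\Delta\,\E(x^2\partial_aU)=\E\,\partial_a(x^2)$ and H\"older's inequality give
\[
3\eta|x|_3\le\tfrac12+2\eta|a|_3+8|x|_3^{1/4}.
\]
Next let $E_u$ be the coordinate projection at $u$. The vector field $H=E_uA+AE_u$ on
$\SG$ has divergence $d_u+2$, and $\partial_H(a^2)=4a^2$. Also
\[
\partial_HU\ge2\,(A\varphi'(A))_{uu}\ge a-2\beta-6\eta x^{3/4}.
\]
The identity $\Delta\,\E(a^2\partial_HU)=(d_u+6)\E a^2$ gives
\[
|a|_3\le7+2\beta+6\eta|x|_3^{3/4}.
\]
Substituting this in the first inequality bounds $|x|_3$.
\end{proof}

\subsection{Approximation of $Y$ by a polynomial}

Let $\xi$ be standard Gaussian in $\SG$. Its coordinates $\xi_\alpha$, $\alpha\in E\cup V$,
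refer to the natural orthonormal basis $(H_\alpha)$. Write $A=T(\xi)$ with $T$ as in (c),
and let $T'$ be the derivative of $T$. By uniqueness, $T$ commutes with sign changes.
Hence $Y(g\xi g)=gY(\xi)g$.

\begin{lemma}\label{lem:hess}
For every $\alpha$, $\E\,\nabla^2U(A)[T'H_\alpha,T'H_\alpha]\le1/\Delta$.
\end{lemma}

\begin{proof}
Let $e^{-\Phi}$ be the density of $\nu$, and $e^{-\Phi_0}$ the Gaussian density. Almost
everywhere, $\log\det T'=\Phi\circ T-\Phi_0$. Put $T_\pm(\xi)=T(\xi\pm tH_\alpha)$ and
$S=(T_++T_-)/2$. The map $S$ is Lipschitz and is the gradient of a convex function, so
almost every point has at most one preimage. The area formula and the concavity of
$\log\det$ give
\[
1\ge\int e^{-\Phi(S)}\det S'\,d\xi
\ge e^{-t^2/2}\,\E\exp\Big\{\frac{\Phi(T_+)+\Phi(T_-)}2-\Phi(S)\Big\}.
\]
The quantity in braces is nonnegative, and by Jensen's inequality its mean is at
most $t^2/2$. Divide by $t^2/2$, let $t\to0$ along a sequence, and apply Fatou's lemma.
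Finally, $\nabla^2\Phi=\Delta\nabla^2U$.
\end{proof}

In a direction $H$, the derivative of $A\mapsto R^2$ is $-(R^2HR+RHR^2)$. For every
$M>0$ we have $R^2\preceq MR+M^{-2}R^4$. So the squared norm of this derivative is at
most
\begin{equation}\label{eq:split}
4\tr(XHR^2H)\le4M\tr(XHRH)+4M^{-2}\tr(XHXH).
\end{equation}
The first term is controlled by the Hessian, since the barrier alone gives
\[
\nabla^2U[H,H]\ge3\eta\sum_{j=1}^4\tr(R^jHR^{5-j}H)\ge6\eta\tr(XHRH).
\]
For the second term, $H\mapsto\tr(XHXH)$ is a nonnegative quadratic form on $\SG$. Its
trace is
\[
\sum_uX_{uu}^2+\sum_{uv\in E}(X_{uu}X_{vv}+X_{uv}^2)\le(\Delta+1)\sum_uX_{uu}^2 .
\]
Let $b_\alpha$ be the mean of this form at $H=T'H_\alpha$. Since
$\|T'\|_{\rm op}^2\le1/(2\eta\Delta)$, Lemma \ref{lem:ward} gives
$\sum_\alpha b_\alpha\le Cp$.

Put $J_\alpha=\E\|\partial Y/\partial\xi_\alpha\|^2$. By \eqref{eq:split} and Lemma
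\ref{lem:hess}, $\Delta J_\alpha\le CM+4M^{-2}\Delta b_\alpha$ for every $M$. Optimizing
gives $(\Delta J_\alpha)^3\le C\Delta b_\alpha$, and hence
$\sum_\alpha(\Delta J_\alpha)^3\le Cp\Delta$. There are at most $2p\Delta$ indices $\alpha$,
so H\"older's inequality yields
\begin{equation}\label{eq:infl}
\sum_\alpha J_\alpha\le Cp,\qquad
\sum_{w\in V}\Big(\sum_{e\ni w}J_e\Big)^2\le2\Delta\sum_eJ_e^2\le Cp .
\end{equation}

The function $Y$ lies in the Gaussian Sobolev space. Indeed $(T(\xi)+s\I)^{-2}$ is
Lipschitz for $s>0$. As $s\downarrow0$, it and its derivatives converge in $L^2$, being
dominated in norm by their values at $s=0$.

Let $\tilde Y$ be the part of the Hermite expansion of $Y$ of degree at most $q$. It is
symmetric and commutes with sign changes. Moreover
\begin{equation}\label{eq:herm}
\E\|Y-\tilde Y\|^2\le\frac1q\sum_\alpha J_\alpha\le\frac{Cp}q,\qquad
\E\|\partial_e\tilde Y\|^2\le J_e,\qquad\E\tilde Y_{ww}^2\le\E X_{ww}\le C .
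\end{equation}

\subsection{A fourth-moment inequality}

\begin{lemma}\label{lem:four}
Let $\tilde Y(\xi)$ be a symmetric $p\times p$ matrix of polynomials of degree at most
$q$, with $\tilde Y(g\xi g)=g\tilde Y(\xi)g$ for all sign changes. Put
$j_w=\E\tilde Y_{ww}^2+\sum_{e\ni w}\E\|\partial_e\tilde Y\|^2$. Then
\[
\E\tr\tilde Y^4\le144^q\sum_{w\in V}j_w^2 .
\]
\end{lemma}

\begin{proof}
Let $\omega$ consist of the $|\xi_e|$, $e\in E$, and the diagonal of $\xi$. For
$S\subset E$, let $\chi_S=\prod_{e\in S}\operatorname{sign}\xi_e$. Let $V(S)$ be the set of
nodes met by $S$, and $\partial S$ the set of nodes of odd degree in $S$. Expand
\[
\tilde Y_{ab}=\sum_{|S|\le q}y_{ab}(S)\,\chi_S ,
\]
where the coefficients depend on $\omega$. The symmetry forces $y_{ab}(S)=0$ unless
$\partial S=\{a\}\triangle\{b\}$.

Let $\iota_w$ be the sum of $y_{ab}(S)^2$ over the triples $(S,a,b)$ with
$w\in V(S)\cup\{a\}$. A nonzero term with $w\notin V(S)$ has $a=b=w$. The terms with
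$e\in S$ come from the Hermite monomials of odd degree in $\xi_e$, so their total mean
is at most $\E\|\partial_e\tilde Y\|^2$. Hence $\E\iota_w\le j_w$. Also
$\iota_w=\E(|P|^2\mid\omega)$, where $P$ is a vector of partial sums of the Hermite
expansions. By (f),
\begin{equation}\label{eq:iota}
\E\iota_w^2\le9^qj_w^2 .
\end{equation}

The coefficient of $\chi_S$ in $(\tilde Y^2)_{ac}$ is
\[
\sum_{S=S_1\sqcup S_2}\ \ \sum_{b,\ S_0\cap S=\emptyset}
y_{ab}(S_1\cup S_0)\,y_{cb}(S_2\cup S_0).
\]
It vanishes unless $|S|\le2q$, so the outer sum has at most $4^q$ terms. A nonzero
inner term requires
\[
\partial S_1\triangle\{a\}=\partial S_0\triangle\{b\}=\partial S_2\triangle\{c\}.
\]
This set has odd size, so it contains some node $w$. Put
$z(S_1,a)=\sum_{S'\supset S_1}\sum_by_{ab}(S')^2$. Applying Cauchy--Schwarz to both sums,
\begin{align*}
\E(\|\tilde Y^2\|^2\mid\omega)
&\le4^q\sum_{S_1,a}\sum_{S_2,c}z(S_1,a)\,z(S_2,c)\,
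\mathbf 1\{\partial S_1\triangle\{a\}=\partial S_2\triangle\{c\}\}\\
&\le4^q\sum_w\Big(\sum_{S_1,a:\ w\in\partial S_1\triangle\{a\}}z(S_1,a)\Big)^2 .
\end{align*}
Each $y_{ab}(S')^2$ occurs in the last bracket at most $2^q$ times, and only if
$w\in V(S')\cup\{a\}$. So the bracket is at most $2^q\iota_w$. Now use \eqref{eq:iota}.
\end{proof}

\subsection{Removing the barrier}

Let $Q$ be the spectral projection of $A$ on $(0,1/L)$. Then
$\E\tr Q\le L^{-4}\E\tr X\le CpL^{-4}$. By Lemma \ref{lem:four}, \eqref{eq:infl} and
\eqref{eq:herm},
\begin{align*}
\E\tr(XQ)=\E\|YQ\|^2
&\le2\,\E\|Y-\tilde Y\|^2+2\,(\E\tr\tilde Y^4)^{1/2}(\E\tr Q)^{1/2}\\
&\le Cp\,(q^{-1}+12^qL^{-2}).
\end{align*}
With $q=\lceil\log_{12}L\rceil$ we obtain $\E\tr(XQ)\le Cp/\log L$.

Put $X^*=(\varphi_L'-\varphi')(A)$. Since $\varphi''$ is positive and decreasing,
$0\preceq X^*\preceq CXQ$. Cauchy--Schwarz and Lemma \ref{lem:ward} give
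\begin{equation}\label{eq:force}
\zeta^2:=\E\sum_u(X^*_{uu})^2
\le\Big(\E\sum_uX^*_{uu}\Big)^{1/2}\Big(\E\sum_u(X^*_{uu})^3\Big)^{1/2}
\le\frac{Cp}{\sqrt{\log L}} .
\end{equation}

The density $\rho=d\nu/d\nu_L$ is proportional to
$\exp\{-\Delta\tr(\varphi-\varphi_L)(A)\}$ on $P_G$, and is zero elsewhere. It is $C^1$, and
$\nabla\log\rho$ is the projection of $\Delta X^*$ on $\SG$. Let $(A,A')$ be the optimal
coupling of $\nu$ and $\nu_L$, and put $W^2=\E\|A-A'\|^2$. By (d),
\begin{equation}\label{eq:tangent}
\eta W^2\le\E\langle X^*,A-A'\rangle .
\end{equation}

Let $\bar A$ be either $A-\E A$ or $A'-\E A'$. Let $N$ be the supremum of
$y^\top\bar Ay'$ over $y,y'$ in the unit ball of $\ell_4^p$. For such vectors, the sum of
$(y_uy'_v)^2$ over equal or adjacent $u,v$ is at most $\Delta+1$. By (a), $y^\top\bar Ay'$
is therefore sub-Gaussian with variance parameter at most $1/\eta$. A $\frac14$-net of
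the ball with at most $9^p$ points gives $\E N^2\le Cp$. Averaging $y^\top\bar Ay$ over
a centred Gaussian $y$ with covariance $X^*$ shows, for every outcome, that
\[
|\langle X^*,\bar A\rangle|\le N\Big(3\sum_u(X^*_{uu})^2\Big)^{1/2}.
\]

By sign symmetry $\E(A-A')$ is diagonal, and its norm is at most $W$. So
\eqref{eq:tangent} gives $\eta W^2\le\zeta(C\sqrt p+W)$. By \eqref{eq:force},
\[
W^2\le Cp\,(\log L)^{-1/4}.
\]
Choose $L$ so that this is at most $\eps p/4$, and combine with \eqref{eq:first}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{A bounded number of Langevin steps}

Let $\eps_1>0$, and take $\kappa,\eta,L$ from Proposition \ref{prop:soft} for accuracy
$\eps_1$. The Hessian of $U_L$ lies between $2\eta$ and a constant that does not depend on
$G$ or $\Delta$. Let $Z_0,Z_1,\dots$ be independent copies of $\xi/\sqrt\Delta$. Put $A_0=0$
and
\begin{equation}\label{eq:ula}
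A_{j+1}=A_j-\gamma\{\varphi_L'(A_j)^\circ+\diag\varphi_L'(A_j)+2\kappa A_j^\circ\}
+\sqrt{2\gamma}\,Z_j .
\end{equation}
This is the iteration in (e) for $\Phi=\Delta U_L$, with step $\gamma/\Delta$. The dimension
is at most $2p\Delta$, and $\|\nabla U_L(0)\|=|\varphi_L'(0)|\sqrt p$. Hence there are $\gamma$
and $J$, depending only on $\delta$ and $\eps_1$, and a coupling such that
\begin{equation}\label{eq:close}
\E\|(K/\Delta-A_J)^\circ\|^2\le4\eps_1p .
\end{equation}
A Lipschitz function on $\R$ acts on symmetric matrices with the same Lipschitz constant
in the Frobenius norm. So each step of \eqref{eq:ula} multiplies earlier errors by at
most a constant.

\subsection{Large degrees}

A \emph{word} is an expression formed from $\I,Z_0,\dots,Z_{J-1}$ by linear combinations,
products, and the maps $Y\mapsto Y^\circ$ and $Y\mapsto\diag Y$. Its coefficients do not
depend on $G$ or $\Delta$.

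The trace of a monomial word with $m$ Gaussian factors is a sum over labellings of the
corners of an $m$-gon by nodes of $G$. Each side carries a Gaussian entry. Each use of
the two maps adds a chord, which requires two labels to be adjacent or equal. The
chords do not cross, because the operations are nested. The covariances are
\[
\E(Z_j)_{ab}(Z_j)_{cd}=\frac{\mathbf 1\{a=b\text{ or }ab\in E\}}{2\Delta}
\big(\mathbf 1\{a=d,\,b=c\}+\mathbf 1\{a=c,\,b=d\}\big).
\]
By Wick's formula, the expected trace is a sum over gluings of the sides in pairs. A
gluing turns the boundary into a connected graph with $m/2$ edges and $n\le m/2+1$
nodes. It contributes at most $p(\Delta+1)^{n-1}(2\Delta)^{-m/2}$. The case $n=m/2+1$ occurs
only for the non-crossing gluings that produce a sphere, and there are at most $2^m$ of
them. Consequently, for every word $Y$ there is $b$ such that
\begin{equation}\label{eq:mom}
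\limsup_{\Delta\to\infty}\ \sup_G\ p^{-1}|\E\tr Y^{2l}|\le b^{2l}\qquad\text{for all }l .
\end{equation}

Let $Y$ be a symmetric word and $\psi$ a Lipschitz function. Choose a polynomial $P$
within $\eps'$ of $\psi$ on $[-2b,2b]$. There is $C'$ such that
$|P-\psi|^2(\lambda)\le\eps'^2+C'(\lambda/2b)^{2l}$ on $\R$ for all large $l$. By
\eqref{eq:mom},
\[
\limsup_{\Delta\to\infty}\ \sup_G\ p^{-1}\E\|P(Y)-\psi(Y)\|^2\le\eps'^2 .
\]
Apply this to $\psi=\lim_{\Delta\to\infty}\varphi_L'$, noting that
$|\varphi_L'-\psi|(\lambda)=O((1+|\lambda|)/\Delta)$. By induction in \eqref{eq:ula}, each
$A_j$ is approximated arbitrarily well, in this sense, by a symmetric word. In
particular there is a symmetric word $\hat A$ such that, for all large $\Delta$ and all $G$,
\begin{equation}\label{eq:word}
\E\|(K/\Delta-\hat A)^\circ\|^2\le9\eps_1p .
\end{equation}

For $e=uv$, expand $v_e=\Delta\,\E(\hat A_{uv}\hat A_{vu})$ in the same way. Two corners
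now have the fixed labels $u,v$. Join them by a root chord, which crosses no other chord.
Split each condition ``equal or adjacent'' into its two cases, and identify the corners
that must be equal. Every nonzero term is then a constant multiple of
\[
\Delta^{1-m/2}\hom_e(F,G)=\Delta^{|F|-1-m/2}\,t_e(F,G),
\]
for a pattern with $|F|\le m/2+1$. If equality holds, $F$ is drawn on a sphere. All other
terms are $O(1/\Delta)$. After averaging over the two orientations of the root, we get
\[
v_e=\hat v_e+O(1/\Delta)
\]
uniformly in $G$ and $e$. Here $\hat v$ is a counting formula with planar patterns and
coefficients independent of $\Delta$.

By \eqref{eq:word}, $\sum_e(\sigma_e/\sqrt\Delta-\sqrt{v_e})^2\le9\eps_1p\Delta$. We now choose
the parameters. First take $t$ so that the right side of \eqref{eq:tail} is at most
$\eps p\Delta/2$. The remaining edges have $t\le\sigma_e^2/\Delta\le\delta+1$. All but
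$9\sqrt{\eps_1}\,p\Delta$ of them satisfy $|\sigma_e/\sqrt\Delta-\sqrt{v_e}|\le\eps_1^{1/4}$.
Take $\eps_1$ small in terms of $t$ and $\eps$, and then take $\Delta_0$ large. By Lemma
\ref{lem:gauss}, for $\Delta\ge\Delta_0$ and all but $\eps p\Delta$ edges,
\[
\hat v_e\in[t/2,\delta+2],\qquad
\Big|\frac{(2\pi\hat v_e)^{-1/2}}{\sqrt\Delta\,r_e}-1\Big|\le\frac\eps2 .
\]
Let $h_e=P(\hat v_e)$, where $P$ is a sufficiently good polynomial approximation of
$(2\pi x)^{-1/2}$ on that interval. Gluing planar graphs along an edge preserves
planarity. This proves the theorem for $\Delta\ge\Delta_0$.

\subsection{Bounded degrees}

Fix $\Delta<\Delta_0$, and use \eqref{eq:close} with a new value of $\eps_1$. Clip the entries
of the $Z_j$ at a large level. The iterates then have operator norm bounded
independently of $G$. Indeed, a matrix in $\SG$ with entries bounded by $b$ has operator
norm at most $b(\Delta+1)$. So at each step $\varphi_L'$ can be replaced by a uniform
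polynomial approximation on a bounded interval. The result is a matrix $\hat A$ that
satisfies \eqref{eq:word}. The law of $\hat A_e$ depends only on the isomorphism type of a
ball of fixed radius around $e$.

Put $\hat r_e=\E\Lambda_a(\Delta\hat A_e)$. By Lemma \ref{lem:one},
\[
|\hat r_e-r_e|\le ar_e^2+a^{-2}\,\E|K_e-\Delta\hat A_e| .
\]
Also $c/\sqrt\Delta\le r_e\le1$, by Lemmas \ref{lem:one} and \ref{lem:gauss}. Choose $a$
small and then $\eps_1$ small. The relative error is then at most $\eps$ on all but
$\eps p\Delta$ edges.

It remains to see that $\hat r_e$ is a counting formula. There are finitely many types
$F$ of ball. Count the rooted embeddings of $F$ whose image has no further edge of $G$
between two of its nodes or at one of its interior nodes. This count is the number of
rooted automorphisms of $F$ if the ball has type $F$, and is zero otherwise.
Inclusion--exclusion over the further edges expresses it through embedding counts of
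finitely many patterns. M\"obius inversion expresses these through the counts $\hom_e$.
So $h_e=\sqrt\Delta\,\hat r_e$ has the form \eqref{eq:formula}.

Only finitely many formulas have been constructed. Take $k\ge\Delta_0$ at least as large
as all their orders. \qed

\section{Proof of Corollary \ref{cor:free}}\label{app:free}

Put $\ell_e(G)=\Psi(G)-\Psi(G^{-e})=-\log(\sqrt\Delta\,r_e)$. Let $G_t$ keep each edge of $G$
independently with probability $t$. Since $\Psi$ vanishes on the empty graph,
\begin{equation}\label{eq:russo}
\Psi(G)=\int_0^1\frac1t\,\E\sum_{e\in G_t}\ell_e(G_t)\,dt .
\end{equation}
By Lemmas \ref{lem:one} and \ref{lem:gauss} and by \eqref{eq:tail}, every graph with degrees
at most $\Delta$ satisfies
\begin{equation}\label{eq:elltail}
\ell_e\le C,\qquad\#\{e:\ell_e<-s\}\le C\exp(-s)\,p\Delta .
\end{equation}
If the graph has $m$ edges, this gives $\sum_e|\ell_e|\le C(mp\Delta)^{1/2}$. So the range
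$t<t_0$ contributes at most $C\sqrt{t_0}\,p\Delta$ to \eqref{eq:russo}. Fix $t_0$ small.

For any $\eps'>0$ there is a counting formula $\hat\ell$, of order independent of $\Delta$,
with $\sum_e|\ell_e-\hat\ell_e|\le\eps'p\Delta$ in every such graph. To see this, truncate
$-\log x$ at large levels $\pm s$, and extend it to a bounded continuous function $\psi$ on
$\R$. By \eqref{eq:elltail}, the truncation costs at most $C\exp(-s)p\Delta$. Then replace
$\psi(\sqrt\Delta\,r_e)$ by $\psi(h_e)$, using Theorem \ref{thm:main} with an accuracy much
smaller than $\eps'/s$. Finally, approximate $\psi$ by a polynomial on the bounded range
of $h$.

Use $\hat\ell$ in \eqref{eq:russo} for $t\ge t_0$. Summing $t_e(F,G_t)$ over the oriented
edges of $G_t$ gives $p\Delta\,t(F,G_t)$. Group the homomorphisms by the nodes they
identify, and use M\"obius inversion. This shows that $\E\,t(F,G_t)$ is a linear
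combination of the terms $\Delta^{|F'|-|F|}\,t(F',G)$ over quotients $F'$ of $F$, with
coefficients polynomial in $t$. Integration over $t$ gives the $a_F$. For large $\Delta$
the terms with $|F'|<|F|$ are negligible and can be dropped. The remaining coefficients
do not depend on $\Delta$.

The convergence statement follows because $\eps$ is arbitrary. \qed

\end{document}
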